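# A PHASE TRANSITION FOR BOOLEAN COMPRESSED SENSING: HOW MANY FALSE CANDIDATES CAN LP REMOVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear programming (LP) relaxation of Malioutov and Malyutov for noiseless group testing, with $K$ faulty items among $N$ and an i.i.d. Bernoulli$(p)$ design. Negative tests clear most normal items, and we ask how many of the remaining false candidates LP can remove. Let $L$ be the expected number of tests in which a given faulty item is the only faulty one. We assume that $K\ge2$, $L\to\infty$ and $L\ge(1+\eta)\ln K$ for a fixed $\eta>0$. For $p=1/K$ there is a sharp transition where the number of false candidates equals the number of tests with exactly one faulty item. This is one point of an explicit curve, which covers $p=(1+O(L^{-1/2}))/K$. For $p=1/K$ and $\ln N\ll K\le N^\theta$ with $\theta<1/2$, it follows that the threshold for exact recovery by LP is $eK(\ln(N/K)-\ln\ln(N/K)+o(1))$ tests. For $K=\lfloor N^\theta\rfloor$ this is at least $eK\ln\ln N-O(K)$ fewer than the definite defectives algorithm needs on the same design.

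***Index Terms***— group testing, LP relaxation, phase transition, random games

## 1. INTRODUCTION

Anyone decoding pooled blood tests by hand starts by crossing out the subjects who appear in a negative pool. What is left is a list containing all the infected subjects and some healthy ones. Much of the work on decoding in group testing, a subject which goes back to Dorfman [1], concerns what to do with this list.

Malioutov and Malyutov [2] proposed a linear program for the task, modeled on basis pursuit in compressed sensing (CS). They left open the problem of finding tight bounds on the number of tests it needs. In CS the corresponding problem has a precise answer: basis pursuit succeeds on one side of the Donoho–Tanner curve and fails on the other [3]. It is natural to ask whether the boolean LP has such a curve, and what its coordinates would be.

In this paper we find the curve for Bernoulli designs with density near $1/K$. The role of the unknowns is played by the false candidates, and the role of the equations by the tests with exactly one faulty item. In Section 2 we fix notation and review earlier work. Section 3 states the transition and derives it from a result on sparse random games, which we prove in Section 4.

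## 2. GROUP TESTING WITH BERNOULLI DESIGNS

Let $\mathbf x^*\in\{0,1\}^N$ be the indicator of a set $S$ of $K$ faulty items. The $M\times N$ matrix $A$ has i.i.d. Bernoulli$(p)$ entries, and we observe $\mathbf y=A\vee\mathbf x^*$. Limits are taken along a sequence of problems, and "w.h.p." means with probability tending to one. We write $s_+=\max(s,0)$.

**Definition 1** *A* survivor *is a normal item that belongs to no negative test. A* solo test *of $i\in S$ is a test whose only faulty item is $i$. We write $G$ for the number of survivors, $T_i$ for the set of solo tests of $i$, and $n=\sum_i|T_i|$.*

Let $L=\mathbb E|T_i|=Mp(1-p)^{K-1}$. We assume that, for a fixed $\eta>0$,

$$K\ge2,\qquad L\to\infty,\qquad L\ge(1+\eta)\ln K. \tag{1}$$

Thus $K$ may be fixed or growing. The last condition ensures that w.h.p. every faulty item has a solo test. An item without one could be dropped from $S$ without changing $\mathbf y$.

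### 2.1. Recovery algorithms

**Baseline algorithm.** Every item in no negative test is declared faulty. This is correct exactly when $G=0$.

**Definite defectives (DD).** After removing the items in negative tests, DD declares an item faulty if it is alone in some test [4]. This is correct exactly when every faulty item has a solo test with no survivor.

**LP relaxation.** With $\mathcal I$ the positive and $\mathcal J$ the negative tests, the decoder of [2] solves

$$\min\sum_jx_j\quad\text{such that}\quad 0\le\mathbf x\le1,\quad A_{\mathcal I}\mathbf x\ge\mathbf 1,\quad A_{\mathcal J}\mathbf x=\mathbf 0, \tag{2}$$

and rounds fractional entries up. We say that LP *succeeds* if $\mathbf x^*$ is the unique optimum. We say that it *fails* if the optimal value is below $K$ and no optimum rounds up to $\mathbf x^*$.

### 2.2. Required number of tests

The order $K\log N$ for LP was obtained in [2], and explicit constants for related programs in [5]. Aldridge [6] showed that LP succeeds whenever DD does. By [4], $(1+\varepsilon)eK\ln(N/K)$ tests therefore suffice for $K\approx N^\theta$, $\theta<1/2$, at the density $p=1/K$ which optimizes that bound.

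LP does visibly better than DD in simulations [6, 7]. We know of no published result that separates the two on these designs, or that gives a matching converse for LP in this range. Other designs need fewer tests [8, 9], and we do not treat them here.

### 2.3. Parallels with compressed sensing and random games

Transitions of Donoho–Tanner type go back to Wendel's theorem [10]. A relative of it is Cover's formula [11] for a zero-sum game with i.i.d. symmetric continuous payoffs: a large game favors the player who has more strategies by a constant factor. Berg and Engel [12] studied the value of the Gaussian game by the replica method. We will see that (2) is also decided by a game, and we claim no novelty for the Gaussian calculation behind our curve.

The difficulty is that the boolean game is skewed and sparse, with only about $\ln N$ ones per row. Universality theorems for dense matrices, such as [13], do not apply when $K$ grows. Lindeberg's method extends to sparse matrices [14], but it controls averages, whereas exact recovery requires every constraint to hold.

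## 3. THE PHASE TRANSITION

We first define the curve. For a standard normal $g$ and $\tau\in\mathbb R$, let

$$q_0=\mathbb P(g>\tau),\qquad q_1=\mathbb E(g-\tau)_+,\qquad q_2=\mathbb E(g-\tau)_+^2,$$

and put $\psi=q_2/q_0$, $\sigma=\sqrt{q_2}/q_1$ and $\mu=q_0/q_1$.

The number $\psi(\tau)$ is the second moment of the density proportional to $e^{-\tau s-s^2/2}$ on $s>0$. So $\psi$ is continuous and strictly decreasing from $\infty$ to $0$, with $\psi(0)=1$. Hence for each $\alpha>0$ there is a unique pair $(\tau,\tau')$ with

$$\psi(\tau)\psi(\tau')=1,\qquad q_0(\tau)=\alpha\,q_0(\tau').$$

We define

$$\kappa^*(\alpha)=-\tau'\sigma(\tau). \tag{3}$$

This function is continuous. It is positive for $\alpha<1$, zero at $\alpha=1$ and negative for $\alpha>1$.

**Theorem 1** *Assume (1), and suppose that $(Kp-1)\sqrt{L/(1-p)}\to\kappa\in\mathbb R$. Fix $\alpha>0$.*

*(a) If $\kappa<\kappa^*(\alpha)$, then $\mathbb P(G\le\alpha n\text{ and LP does not succeed})\to0$.*

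*(b) If $\kappa>\kappa^*(\alpha)$, then $\mathbb P(G\ge\alpha n\text{ and LP does not fail})\to0$.*

*In particular, for $p=1/K$ the transition is at $G=(1+o(1))n$.*

**Corollary 1** *Fix $0<\theta<1/2$ and $c\in\mathbb R$. Let $K\le N^\theta$, $K/\ln N\to\infty$, $p=1/K$ and $\Lambda=\ln(N/K)$. With*

$$M=\lfloor eK(\Lambda-\ln\Lambda+c)\rfloor \tag{4}$$

*tests, LP succeeds w.h.p. if $c>0$ and fails w.h.p. if $c<0$. If $K=\lfloor N^\theta\rfloor$, there is a constant $C=C(\theta)$ such that DD is wrong w.h.p. with $\lfloor eK(\Lambda-C)\rfloor$ tests.*

Both halves of Theorem 1 come from the following result, which we prove in Section 4.

**Proposition 1** *For every $\rho>0$ and $b<\kappa^*(\rho)$ there is an even integer $\ell$ with the following property. Let $B$ be an $m\times k$ i.i.d. Bernoulli$(p)$ matrix whose columns are divided into fixed blocks of size $\ell$. Suppose that $m/k\to\rho$, $p\le2/3$ and $D=kp\to\infty$. For either choice of a common sign, set*

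$$X_{rt}=\pm\frac{B_{rt}-p}{\sqrt{kp(1-p)}}.$$

*Then w.h.p. there is $\mathbf u\ge0$, with sum $\ell$ on every block, such that $(X\mathbf u)_r\ge b$ for all but at most $mD^{-6}$ rows $r$.*

We will use two identities:

$$\alpha\,\mathbb E\big(\kappa^*(\alpha)+\sigma(\tau)g\big)_+^2=\mu(\tau)^2,\qquad \kappa^*(1/\alpha)=-\sqrt\alpha\,\kappa^*(\alpha). \tag{5}$$

The left side of the first is $\alpha q_2(\tau)q_2(\tau')/q_1(\tau)^2$, which equals $\mu(\tau)^2$ by the definition of the pair.

For the second, Gaussian integration by parts gives $\mathbb E\,g(g-\tau)_+=q_0$, so $q_2=q_0-\tau q_1$. Therefore $\tau/(\sigma\sqrt{q_0})=\psi^{-1/2}-\psi^{1/2}$, which is negated when $\tau$ is replaced by $\tau'$. This gives $\tau\sigma(\tau')=-\sqrt\alpha\,\tau'\sigma(\tau)$. Since the pair for $1/\alpha$ is $(\tau',\tau)$, the identity follows.

### 3.1. Certificates for success and failure

A *weighting* $\mathbf w$ assigns non-negative weights to the solo tests, with total weight one on each $T_i$. The *load* of a survivor $j$ is $\sum_tw_tA_{tj}$.

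**Lemma 1** *Suppose that no $T_i$ is empty.*

*(a) If some weighting gives every survivor a load below one, then LP succeeds.*

*(b) If some $\mathbf z\ge0$ supported on the survivors has $\sum_{i\in S}\min_{t\in T_i}(A\mathbf z)_t>\sum_jz_j$, then LP fails.*

*Proof.* (a) A feasible $\mathbf x$ is supported on $S$ and the survivors. Adding the constraints of the solo tests with weights $\mathbf w$ gives
$$\sum_{i\in S}x_i+\sum_{\text{survivors }j}\text{load}(j)\,x_j\ge K.$$
So $\sum_jx_j\le K$ forces $x_j=0$ on all survivors. The solo tests then force $\mathbf x=\mathbf x^*$.

(b) Put $x_j=sz_j$ on the survivors and $x_i=1-s\min_{t\in T_i}(A\mathbf z)_t$ on $S$. The solo constraints hold. The other positive tests have slack at $\mathbf x^*$, so $\mathbf x$ is feasible for small $s>0$. Its value is below $K$. Finally, the only feasible vector with support $S$ is $\mathbf x^*$, so no optimum rounds up to $\mathbf x^*$. $\diamond$

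Proposition 1 leaves a few exceptional constraints. We remove them by assigning edges in a sparse graph, in the spirit of the dual witnesses used in LP decoding of error-correcting codes [15]. Let $\Gamma$ be the bipartite multigraph on the faulty items and the survivors, with one edge $ij$ for each test of $T_i$ that contains $j$.

**Lemma 2** *Let $\mathbf w$ be a weighting with entries at most $\zeta<1/13$, and let $W_0$ be a set of vertices of $\Gamma$. Suppose that each survivor outside $W_0$ receives load at most $1-13\zeta$ from the faulty items outside $W_0$. Suppose also that every set of $s\le2|W_0|$ vertices spans at most $3s$ edges. Then some weighting gives every survivor a load below one.*

*Proof.* Starting from $W_0$, repeatedly add any vertex with at least seven edges into the current set. If $W_0$ is empty, nothing is added. Otherwise there are fewer than $|W_0|$ additions, since $2|W_0|$ vertices cannot span $7|W_0|$ edges. Call the final set $W$.

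Every non-empty subset of $W$ has a vertex with at most six edges inside that subset. Remove such vertices one at a time, charging those edges to the removed vertex. Charge each edge between $W$ and its complement to its endpoint outside $W$. Now every edge touching $W$ is charged, and each vertex is charged at most six times.

For each faulty item, set to zero the weights of the tests corresponding to the edges charged to it, and renormalize. Weights grow by a factor of at most $1/(1-6\zeta)$.

A survivor in $W$ receives load only through the edges charged to it, so its load is at most $6\zeta/(1-6\zeta)<1$. A survivor outside $W$ has at most six edges into $W$, so its load is at most $(1-13\zeta+6\zeta)/(1-6\zeta)<1$. $\diamond$

### 3.2. Proof of the transition

Whether a normal item survives depends only on its entries in the negative tests. So, given the faulty columns and the set of survivors, the entries of the survivors in the solo tests are i.i.d. Bernoulli$(p)$.

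**Lemma 3** *Assume (1) and $p=O(1/K)$. There is $\delta>0$ such that w.h.p.:*

*(i) $\delta L\le|T_i|\le8L$ for all $i\in S$;*

*(ii) at most $KL^{-5}$ items have $|T_i|<L-L^{2/3}$;*

*(iii) $|n-KL|\le(KL)^{2/3}$.*

*Given faulty columns satisfying (i), and $O(KL)$ survivors, w.h.p.:*

*(iv) every set of $s\le KL^{-3}$ vertices of $\Gamma$ spans at most $3s$ edges.*

*Proof.* Each $|T_i|$ is binomial with mean $L$. Chernoff bounds give
$$\mathbb P(|T_i|<\delta L)\le e^{-L(1-\delta+\delta\ln\delta)},\qquad \mathbb P(|T_i|>8L)\le e^{-9L}.$$
Since $K\le e^{L/(1+\eta)}$, (i) holds for small $\delta$. Next, $\mathbb P(|T_i|<L-L^{2/3})\le e^{-L^{1/3}/2}$, so Markov's inequality gives (ii). Since $n$ is binomial with mean $KL$, Chebyshev's inequality gives (iii).

A set of $s$ vertices has at most $8Ls^2$ potential edges, each present independently with probability $p$. The expected number of such sets violating (iv) is at most
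$$\Big(\frac{CKL}{s}\Big)^s\Big(\frac{8eLsp}{3}\Big)^{3s}\le\Big(\frac{C'L^4s^2}{K^2}\Big)^s\le\Big(\frac{C'}{L^2}\Big)^s.$$
The sum over $s\ge1$ tends to zero. $\diamond$

*Proof of Theorem 1.* Condition on faulty columns satisfying (i)–(iii) and on the set of survivors. The estimates below hold along every sequence of such conditionings, and hence uniformly. Note that $Kp\to1$, so eventually $p\le2/3$.

(a) Add independent artificial survivors until there are $m=\lfloor\alpha n\rfloor$. A certificate for the larger set also works for the original one. Choose $b$ with $\kappa<b<\kappa^*(\alpha)$, and take $\ell$ from Proposition 1 with $\rho=\alpha$.

Let $L'$ be the largest multiple of $\ell$ not exceeding $L-L^{2/3}$. Call a faulty item *short* if $|T_i|<L'$, and let $K'\ge K(1-L^{-5})$ be the number of other faulty items. For each of these, select $L'$ solo tests and divide them into blocks of size $\ell$.

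Apply Proposition 1 with the minus sign. The rows are the survivors and the columns are the $k=K'L'$ selected tests, so $m/k\to\alpha$ and $D\sim L$. Put $w_t=u_t/L'$ on the selected tests. Give each short item the uniform weights on $T_i$, and give all remaining tests weight zero. This is a weighting with entries at most $\zeta=O(1/L)$.

For all but $O(KL^{-5})$ survivors, the load from the items that are not short is at most
$$\frac{kp-b\sqrt{kp(1-p)}}{L'}=1-(b-\kappa+o(1))\sqrt{\frac{1-p}{L}}\le1-13\zeta.$$
Let $W_0$ consist of the exceptional survivors and the short items. Then $2|W_0|\le KL^{-3}$ for large $L$. By (iv), Lemma 2 applies, and LP succeeds by Lemma 1(a).

(b) By (5) we can choose $b$ with $-\sqrt\alpha\,\kappa<b<\kappa^*(1/\alpha)$. Take $\ell$ from Proposition 1 with $\rho=1/\alpha$. Keep $k$ survivors, where $k$ is the largest multiple of $\ell$ not exceeding $\alpha n$.

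Apply the proposition with the plus sign, now with the $n$ solo tests as rows and these survivors as columns. Here $D\sim\alpha L$. We obtain $\mathbf z\ge0$ with $\sum_jz_j=k$ such that, for all but $O(KL^{-5})$ solo tests,
$$(A\mathbf z)_t\ge kp+b\sqrt{kp(1-p)}=\frac kK\left[1+\Big(\kappa+\frac b{\sqrt\alpha}+o(1)\Big)\sqrt{\frac{1-p}L}\,\right].$$
At most $O(KL^{-5})$ faulty items have an exceptional solo test. So for some constant $c'>0$,
$$\sum_i\min_{t\in T_i}(A\mathbf z)_t\ge k\,(1-O(L^{-5}))(1+c'L^{-1/2})>k.$$
LP fails by Lemma 1(b). $\diamond$

*Proof of Corollary 1.* We compute more generally for $p=d/K$ with $d=1+\kappa/\sqrt\Lambda$. With $M$ as in (4) we have $L\sim\Lambda\ge\frac{1-\theta}{\theta}\ln K$, so (1) holds.

The number $M_0$ of negative tests is $M(1-p)^K+O_P(\sqrt M)$. Since $M/K^2\to0$ and $de^{1-d}=1-\kappa^2/(2\Lambda)+O(\Lambda^{-3/2})$,
$$-M_0\ln(1-p)=\frac{Mde^{-d}}K+o_P(1)=\Lambda-\ln\Lambda+c-\frac{\kappa^2}2+o_P(1).$$
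Given $M_0$, the count $G$ is binomial with parameters $N-K$ and $(1-p)^{M_0}$. Hence
$$G/n\to e^{\kappa^2/2-c}\quad\text{in probability}. \tag{6}$$
For $\kappa=0$, apply Theorem 1 with $\alpha$ strictly between $e^{-c}$ and $1$.

For DD, take $M=\lfloor eK(\Lambda-C)\rfloor$. The same calculation gives $G/K\to e^C$. Given $G\ge Ke^C/2$, the solo tests are independently free of survivors, each with probability at most $\pi_0=\exp(-e^C/2)$. Under (i), DD is therefore correct with probability at most $(1-(1-\pi_0)^{8L})^K$. Since $L=O(\ln K)$, a large $C$ makes $(1-\pi_0)^{8L}\ge K^{-1/2}$, and the bound tends to zero. $\diamond$

### 3.3. Remarks on the choice of density

The density $1/K$ is not quite the best one for LP. For example, $\tau'=1/2$ gives $\tau\approx-0.473$, $\alpha\approx2.21$ and $\kappa^*(\alpha)\approx-0.737$. By (6) and Theorem 1(a), the choice $\kappa=-3/4$ then allows $c=-1/2$ in (4).

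Raising the density by a constant factor has a much larger effect. The number of survivors that LP can remove drops from order $KL$ to order $K\ln L$.

**Theorem 2** *Assume (1), $K\to\infty$ and $Kp\to d\in(1,\infty)$. Let $G^*=K\ln L/(d-1-\ln d)$ and fix $0<\varepsilon<1$. Outside an event of vanishing probability, LP succeeds if $G\le(1-\varepsilon)G^*$ and fails if $G\ge(1+\varepsilon)G^*$.*

*Proof.* Condition as before, and add or discard survivors so that there are $\gamma K\sim(1\mp\varepsilon)G^*$ of them. The numbers $N_t$ of survivors in the solo tests are independent binomials. For fixed $0<s<d$, the standard binomial tail estimate gives
$$\mathbb P(N_t\le s\gamma)=e^{-\gamma(I(s)+o(1))},\qquad I(s)=d-s+s\ln(s/d).$$
Note that $I(1)=d-1-\ln d$.

For failure, choose $s>1$ so close to $1$ that this probability is $o(1/L)$. By (i) and Markov's inequality, w.h.p. all but $o(K)$ faulty items have $\min_{t\in T_i}N_t>s\gamma$. Lemma 1(b) applies with $z_j=1$ on the retained survivors.

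For success, choose $s<1$ so close to $1$ that the probability is at least $L^{-1+2\varepsilon/3}$. Call $t$ *light* if $N_t\le s\gamma$. Each faulty item has at least $L^{\varepsilon/2}$ light tests, except with probability $e^{-\Omega(L^{\varepsilon/2})}$. Weight these tests uniformly. Put the exceptional items in $W_0$, with uniform weights on $T_i$. All weights are at most $\zeta=L^{-\varepsilon/2}$.

Given the counts $N_t$, a survivor belongs to each light test independently, with probability at most $s/K$. So its load from the items outside $W_0$ has mean at most $s$. By a Chernoff bound, this load exceeds $(1+s)/2$ with probability $e^{-\Omega(L^{\varepsilon/2})}$. Add such survivors to $W_0$. Markov's inequality gives $|W_0|\le KL^{-4}$ w.h.p., and (iv), Lemma 2 and Lemma 1(a) finish the proof. $\diamond$

## 4. SPARSE RANDOM GAMES

We prove Proposition 1 in three steps. We solve the Gaussian problem, transfer an approximate solution to $X$, and then repair it.

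First we fix constants. Let $\tau$ be the first member of the pair for $\rho$ in (3). By (5), there is $c>0$ such that $b'=b+2c$ satisfies $\rho\,\mathbb E(b'+\sigma(\tau)g)_+^2<\mu(\tau)^2$.

For $0<a<1$, let $\mathcal U$ be the polytope of vectors in $\mathbb R^k$ with entries at least $a$ and sum $\ell$ on every block. For a standard normal $\mathbf h\in\mathbb R^k$, define $\hat{\mathbf u}\in\mathcal U$ by
$$\hat u_t=a+(1-a)\,\frac{\ell\,(h_t-\tau)_+}{\sum_s(h_s-\tau)_+},$$
where $s$ runs over the block of $t$. Put $\hat u_t=1$ if the denominator vanishes.

Let $\hat\sigma^2=\mathbb E\hat u_t^2$ and $\hat\mu=\mathbb E\,h_t\hat u_t$. As $\ell\to\infty$ and $a\to0$, these tend to $\sigma(\tau)^2$ and $\mu(\tau)$. Indeed, the block average of $(h_s-\tau)_+$ tends to $q_1$, it is below $q_1/2$ with exponentially small probability, and always $\hat u_t\le\ell$. We fix an even $\ell$ and an $a$ such that
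$$\sqrt{\rho\,\mathbb E(b'+\hat\sigma g)_+^2}<\hat\mu. \tag{7}$$

Let $Z$ be an $m\times k$ matrix of i.i.d. normal entries with mean zero and variance $1/k$. The entries of $X$ have the same mean and variance. For $j\ge2$, both kinds of entry have $j$-th absolute moment $O(k^{-1}D^{1-j/2})$. Rosenthal's inequality therefore gives the following fact.

**(M)** A sum of at most $k$ independent entries of either kind, with bounded deterministic coefficients, has all its moments bounded uniformly in $k$ and $p$.

### 4.1. The Gaussian game

We use Gordon's inequality [16], as Stojnic did for the perceptron [17], in the form given in [18]. For a standard normal matrix $\tilde Z$, independent standard normal vectors $\mathbf g,\mathbf h$, a continuous function $\phi$, and $\boldsymbol\lambda,\mathbf u$ ranging over compact sets,
$$\mathbb P\Big(\min_{\boldsymbol\lambda}\max_{\mathbf u}\,[\boldsymbol\lambda^T\tilde Z\mathbf u+\phi]<0\Big)\le2\,\mathbb P\Big(\min_{\boldsymbol\lambda}\max_{\mathbf u}\,[\|\mathbf u\|_2\,\mathbf g^T\boldsymbol\lambda+\|\boldsymbol\lambda\|_2\,\mathbf h^T\mathbf u+\phi]\le0\Big).$$

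**Lemma 4** *W.h.p. there is $\mathbf u^*\in\mathcal U$ with $Z\mathbf u^*\ge b'\mathbf 1$.*

*Proof.* Let $\boldsymbol\lambda$ range over non-negative unit vectors and $\mathbf u$ over $\mathcal U$. Take $\tilde Z=\sqrt kZ$ and $\phi=-\sqrt k\,b'\,\mathbf 1^T\boldsymbol\lambda$. The choice $\mathbf u=\hat{\mathbf u}$ bounds the second min-max from below by
$$\mathbf h^T\hat{\mathbf u}-\big\|(\sqrt k\,b'\mathbf 1-\|\hat{\mathbf u}\|_2\,\mathbf g)_+\big\|_2=k\Big(\hat\mu-\sqrt{\rho\,\mathbb E(b'+\hat\sigma g)_+^2}+o_P(1)\Big).$$
This is positive w.h.p. by (7). So w.h.p. every $\boldsymbol\lambda\ge0$ admits some $\mathbf u\in\mathcal U$ with $\boldsymbol\lambda^T(Z\mathbf u-b'\mathbf 1)\ge0$. The minimax theorem, with $\boldsymbol\lambda$ in the simplex, gives $\mathbf u^*$. $\diamond$

### 4.2. Transfer to the sparse matrix

We apply Lindeberg's method [14] to a high power of the constraint violations. The high power will let us discard large violations in Section 4.3.

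**Lemma 5** *Let $H_X(\mathbf u)=\sum_r(b'-(X\mathbf u)_r)_+^{15}$. Then $\mathbb E\min_{\mathcal U}H_X=o(m)$.*

*Proof.* Let $\nu$ be the uniform probability measure on $\mathcal U$. For fixed $\beta>1$, define
$$F(X)=-\frac1\beta\ln\int e^{-\beta H_X}\,d\nu,\qquad \bar H_X=\int H_X\,d\nu.$$
Then $\min H_X\le F(X)\le\bar H_X$. By (M), $\mathbb E\bar H_Z^2=O(m^2)$.

Suppose that $\mathbf u^*$ from Lemma 4 exists. The map $\mathbf u\mapsto(1-1/\beta)\mathbf u^*+\mathbf u/\beta$ sends $\mathcal U$ onto a subset of measure at least $\beta^{-k}$. By convexity, $H_Z$ at the image of $\mathbf u$ is at most $H_Z(\mathbf u)/\beta$. Jensen's inequality now gives $F(Z)\le(k\ln\beta+\bar H_Z)/\beta$. Using Cauchy–Schwarz on the event that $\mathbf u^*$ does not exist, we get
$$\mathbb EF(Z)\le\frac{k\ln\beta+Cm}{\beta}+o(m), \tag{8}$$
with $C$ independent of $\beta$.

Now replace the entries of $Z$ by those of $X$, one at a time. Regard $F$ as a function of the entry $x$ in position $(r,t)$, and let $e_r(\mathbf u)$ be the violation $(b'-(\text{row }r)\cdot\mathbf u)_+$. Since $u_t\le\ell$, differentiation and Hölder's inequality give
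$$|F'''(x)|\le C_\beta(1+\langle e_r^{42}\rangle),$$
where $\langle\cdot\rangle$ is the average under the probability measure proportional to $e^{-\beta H}d\nu$.

This measure arises from the one with row $r$ omitted by reweighting with $e^{-\beta e_r^{15}}$, which is decreasing in $e_r$. So omitting row $r$ from $H$ can only increase $\langle e_r^{42}\rangle$. The resulting measure is independent of row $r$. Averaging over all other entries and using (M), we obtain $\mathbb E|F'''(x)|\le C'_\beta(1+|x|^{42})$ for each fixed $x$.

Expand $F$ to second order at $x=0$, with integral remainder. The first two moments of $X_{rt}$ and $Z_{rt}$ agree, so one replacement changes $\mathbb EF$ by $O(1/(k\sqrt D))$. All $mk$ replacements change it by $o(m)$. Hence (8) also holds for $X$. Since $\beta$ is arbitrary, the lemma follows. $\diamond$

### 4.3. Repairing the violations

Pair up the columns within each block. Let $Y$ be the $m\times(k/2)$ matrix whose columns $\boldsymbol\xi_l$ are the differences of the paired columns of $X$. Its entries are i.i.d. and symmetric, with variance $2/k$ and absolute value at most $\sqrt{3/D}$. Define
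$$\|\boldsymbol\lambda\|_*=\max\{\boldsymbol\lambda^T\mathbf v:\ \|\mathbf v\|_2\le\sqrt k,\ \|\mathbf v\|_\infty\le\sqrt D\}.$$

The next proof follows the pattern of Mendelson's small-ball method [19]. It uses the contraction inequality with an offset [20]: for independent uniform signs $\chi_l$ and bounded functions $f_l,P$ on a set,
$$\mathbb E\sup\Big[\sum_l\chi_l|f_l|-P\Big]\le\mathbb E\sup\Big[\sum_l\chi_lf_l-P\Big].$$

**Lemma 6** *There is a constant $R>0$ such that w.h.p., for all $\boldsymbol\lambda\in[0,1]^m$,*
$$\|Y^T\boldsymbol\lambda\|_1\ge\tfrac1{16}\|\boldsymbol\lambda\|_*-R\|\boldsymbol\lambda\|_1-mD^{-7}.$$

*Proof.* We first bound the mean. Let $\mathbf v\ge0$ attain $\|\boldsymbol\lambda\|_*$, and let $\boldsymbol\xi$ be a column of $Y$. By independence and symmetry,
$$\mathbb E|\boldsymbol\lambda^T\boldsymbol\xi|\ge\mathbb E\Big[\boldsymbol\lambda^T\boldsymbol\xi\,\sin\frac{\mathbf v^T\boldsymbol\xi}2\Big]=\sum_r\lambda_r\,\mathbb E\Big[\xi_r\sin\frac{v_r\xi_r}2\Big]\prod_{s\ne r}\mathbb E\cos\frac{v_s\xi_s}2.$$
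Since $|v_r\xi_r/2|\le1$, the sine factor is at least $v_r/(2k)$. The product is at least $1-\|\mathbf v\|_2^2/(4k)\ge3/4$. Summing over the $k/2$ columns gives
$$\mathbb E\|Y^T\boldsymbol\lambda\|_1\ge\tfrac3{16}\|\boldsymbol\lambda\|_*. \tag{9}$$

Next let $P(\boldsymbol\lambda)=\frac18\|\boldsymbol\lambda\|_*+R\|\boldsymbol\lambda\|_1$ and
$$\Delta=\sup_{\boldsymbol\lambda\in[0,1]^m}\big[\mathbb E\|Y^T\boldsymbol\lambda\|_1-\|Y^T\boldsymbol\lambda\|_1-P(\boldsymbol\lambda)\big]\ge0.$$
Symmetrization and contraction give
$$\mathbb E\Delta\le\mathbb E\sup_{\boldsymbol\lambda}\Big[2\sum_l\chi_l|\boldsymbol\lambda^T\boldsymbol\xi_l|-P(\boldsymbol\lambda)\Big]\le\mathbb E\sup_{\boldsymbol\lambda}\big[\boldsymbol\lambda^T\mathbf V-P(\boldsymbol\lambda)\big],$$
where $\mathbf V=2\sum_l\chi_l\boldsymbol\xi_l$. By symmetry the entries of $\mathbf V$ are i.i.d., and by (M) all their moments are bounded.

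Put $\tilde v_r=\min\{(V_r-R)_+,\sqrt D/8\}$. Then $\mathbb E\tilde v_r^2\le\mathbb EV_r^4/R^2$, so we can fix $R$ with $\mathbb E\|\tilde{\mathbf v}\|_2^2\le k/128$. By Rosenthal's inequality, the event $\|\tilde{\mathbf v}\|_2^2>k/64$ has probability $O(m^{-j})$ for every $j$. The last supremum is always at most $\|\mathbf V\|_1$, and $D=O(m)$. So by Cauchy–Schwarz this event contributes $O(mD^{-8})$ to the expectation.

Off this event, $\boldsymbol\lambda^T\tilde{\mathbf v}\le\|\boldsymbol\lambda\|_*/8$. The supremum is then at most $\sum_r(V_r-\sqrt D/8)_+$, whose mean is also $O(mD^{-8})$. By Markov's inequality, $\Delta\le mD^{-7}$ w.h.p. Together with (9), this proves the lemma. $\diamond$

*Proof of Proposition 1.* By Lemma 5, w.h.p. there is $\mathbf u\in\mathcal U$ whose violations $\mathbf e=(b'\mathbf 1-X\mathbf u)_+$ satisfy $\sum_re_r^{15}=o(m)$. Let $\epsilon=\min(a,c/R)$, and write $\mathbf e=\mathbf e'+\mathbf e''$ with $e'_r=\min(e_r,\epsilon\sqrt D/16)$.

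Hölder's inequality gives $\|\mathbf e'\|_2=o(\sqrt k)$, so $\boldsymbol\lambda^T\mathbf e'\le\epsilon\|\boldsymbol\lambda\|_*/16$ for all $\boldsymbol\lambda$. Also,
$$\|\mathbf e''\|_1\le(\epsilon\sqrt D/16)^{-14}\sum_re_r^{15}=o(mD^{-7}).$$
By the minimax theorem and Lemma 6,
$$\begin{aligned}\min_{\|\boldsymbol\omega\|_\infty\le\epsilon}\sum_r\big(b+c-(X\mathbf u+Y\boldsymbol\omega)_r\big)_+&=\max_{\boldsymbol\lambda\in[0,1]^m}\Big[\boldsymbol\lambda^T\big((b+c)\mathbf 1-X\mathbf u\big)-\epsilon\|Y^T\boldsymbol\lambda\|_1\Big]\\&\le\max_{\boldsymbol\lambda\in[0,1]^m}\Big[\boldsymbol\lambda^T\mathbf e-\tfrac{\epsilon}{16}\|\boldsymbol\lambda\|_*-(c-\epsilon R)\|\boldsymbol\lambda\|_1\Big]+\epsilon mD^{-7}\\&=O(mD^{-7}).\end{aligned}$$

Take a minimizing $\boldsymbol\omega$. In the $l$-th pair of coordinates of $\mathbf u$, add $\omega_l$ to the first and subtract it from the second. The new vector is non-negative because $\epsilon\le a$. It has the same block sums, and its image under $X$ is $X\mathbf u+Y\boldsymbol\omega$.

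Each row where this image is below $b$ contributes at least $c$ to the sum above. So there are $O(mD^{-7})$ such rows, which is at most $mD^{-6}$ for large $D$. $\diamond$

## 5. CONCLUSION

We showed that, for Bernoulli designs with density near $1/K$ and under condition (1), the boolean LP relaxation has an explicit phase transition curve. At density $1/K$ it removes about one false candidate for each test with a single faulty item. For $\ln N\ll K\le N^\theta$ with $\theta<1/2$, this determines the required number of tests at that density to within $o(K)$.

We have not determined the best density for LP at this precision, which may lie below the window of Theorem 1. It would also be interesting to find the corresponding transitions for constant column weight designs, and for the noisy program of [2].
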